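# Lower Bounds for Detecting and Minimizing Polynomials That Nearly Depend on a Few Linear Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre showed that when a polynomial in $n$ variables depends on only $m$ linear forms, $m+1$ random gradients reveal them. We show that for each fixed degree $d\ge3$ and large $n$, this economy disappears under small perturbations. Consider forms that are uniformly close on the unit ball, within a small fixed relative error, to a polynomial in *one* linear form. Any adaptive randomized algorithm needs order $n^{d-1}$ gradients to detect this property, to recover the linear form, or to estimate the minimum within a constant factor. This is the cost of interpolating the whole polynomial. If sparsity is measured instead by the sum $\varepsilon^2$ of the discarded eigenvalues of the gradient matrix, the best worst-case error on the minimum over the ball or sphere with $q$ gradients has order $\varepsilon\sqrt{n^{d-1}/q}$, for $m^{d-1}\lesssim q\lesssim n^{d-1}$.

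## 1. Introduction

This paper concerns the problem
$$\mathbf P:\quad \min\{h(x):x\in\Omega\},$$
where $\Omega$ is the unit ball $\mathcal E_n$ or the unit sphere $\mathbb S^{n-1}$. The polynomial $h$ has degree at most $d$ and is close to a *sparse* polynomial
$$x\mapsto f(\ell^Tx),\qquad \ell\in\mathbb R^{n\times m},\quad m\ll n.\tag{1}$$
We ask how many evaluations of $h$ and $\nabla h$ are needed to recognize this structure and to profit from it.

**Motivation.** When $h$ is exactly of the form (1), Lasserre (2022) shows that $m+1$ random gradients detect the linear forms with probability one, and that $\mathbf P$ reduces to a problem in $m$ variables. See Kayal (2011) and Chen and Meka (2020) for other methods of recovering the forms.

For approximate sparsity, Lasserre follows the active subspace method of Constantine et al. (2014). He keeps $m$ leading eigenvectors of $\mathrm E[\nabla h\nabla h^T]$ and replaces $h$ by a conditional expectation. The available guarantee is in $L^2$, and he leaves the error analysis for $\mathbf P$ open. Two questions follow. Does cheap detection survive an error that is small in the uniform norm, which is the norm that controls minima? And how accurately can any method solve $\mathbf P$ when the discarded eigenvalues are small?

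Our hard instances come from the spiked tensor model of Montanari and Richard (2014). The closest lower bounds that we know are of three kinds.

- A sufficiently weak spike is undetectable even from the whole tensor (Montanari et al. 2015; Perry et al. 2020). We need a spike that dominates the noise in the uniform norm, and such a spike is detectable from the whole tensor.
- For matrices, Li and Woodruff (2016) treat non-adaptive measurements, and Simchowitz et al. (2018) treat adaptive matrix-vector products. Kacham and Woodruff (2023) bound the number of adaptive rounds in matrix and tensor recovery. For matrices adaptivity helps greatly, since the power method uses only $O(n\log n)$ measurements.
- Huang et al. (2021) study the maximization of $(a\cdot x)^d$ when every observation carries fresh noise. Here all answers are exact and the perturbation is a fixed polynomial.

**Contribution.** Throughout, the degree $d\ge3$ is fixed. We prove three results.

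(i) For large $n$, a spike that exceeds the uniform norm of Gaussian noise by any fixed factor stays invisible to $c\,n^d$ *adaptive, arbitrary linear* measurements, where $c>0$ depends on $d$ and on that factor (Theorem 1). A generic measurement has a squared signal-to-noise ratio of order $n^{1-d}$, so summing these ratios controls only about $n^{d-1}$ measurements. We gain the missing factor $n$ from a self-improving inequality for two samples of the posterior distribution.

(ii) Consequently, for any small fixed uniform error and large $n$, detecting approximate sparsity, recovering the linear forms, and approximating the minimum each take $\Theta(n^{d-1})$ evaluations, already for $m=1$ (Theorem 4). With zero error, two evaluations suffice for detection.

(iii) Suppose that the discarded eigenvalues sum to at most $\varepsilon^2$. The worst-case error of Lasserre's approximation on the minimum has order $n^{(d-1)/2}\varepsilon$ (Proposition 5). The best worst-case error of any algorithm with $q$ evaluations has order $n^{(d-1)/2}\varepsilon/\sqrt q$, provided $Cm^{d-1}\le q\le cn^{d-1}$ (Theorem 6).

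The lower bounds use no complexity hypothesis. The upper bounds count evaluations only, not running time.

## 2. Approximate sparsity in the uniform norm

### 2.1 Notation and definitions

From now on, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Vectors and tensors carry the Euclidean norm, and $\|h\|_\infty=\max_{\mathcal E_n}|h|$. A *form* is a homogeneous polynomial. For $h\neq0$ let
$$\sigma_m(h):=\inf_{f,\ \ell\in\mathbb R^{n\times m}}\frac{\|h-f(\ell^T\cdot)\|_\infty}{\|h\|_\infty}.$$

An *evaluation* returns $h(x)$ and $\nabla h(x)$ at a chosen point $x\in\mathbb R^n$. A *measurement* returns the value of a chosen linear functional of $h$, such as a coefficient, a derivative or an integral. By Euler's identity, one evaluation of a form amounts to $n$ measurements. If $h(x)=\langle T,x^{\otimes d}\rangle$, then every measurement of $h$ is a measurement $\langle v,T\rangle$ of the tensor $T$.

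Algorithms are measurable. They may be randomized, may choose each query from the earlier answers, and have unlimited computing power.

### 2.2 Hiding one linear form

Let $W\in(\mathbb R^n)^{\otimes d}$ have independent standard Gaussian entries. Let $a$ be uniform on $\{\pm n^{-1/2}\}^n$ and independent of $W$. Set
$$T=W+\theta\,a^{\otimes d},\qquad \theta=L\sqrt n.\tag{2}$$

**Theorem 1.** *Let $d\ge3$. There are $b\ge8$, $C$ and $n_0$, depending only on $d$, with the following property. Let $n\ge n_0$ and $2\le L\le n^{1/b}$, and consider an algorithm that makes $N\le n^d/L^b$ measurements of a tensor.*

*(a) The laws of its output on $W$ and on $T$ are at total variation distance at most $CLn^{-(d-2)/4}\le Cn^{-1/8}$.*

*(b) If its output on $T$ is an orthogonal projector $P$ of rank at most $k$, then $\mathrm E\|Pa\|^2\le C\sqrt{k/n}$.*

We prepare the proof. By conditioning on its random seed, we may assume that the algorithm is deterministic. Write its answers as $y_t=\langle v_t,T\rangle$, where $v_t$ is a function of $y_1,\dots,y_{t-1}$. By Gram–Schmidt we may assume that $v_1,\dots,v_N$ are orthonormal; a redundant query is replaced by any new orthogonal one.

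Let $\Pi_t$ be the projector onto the span of $v_1,\dots,v_t$, and put
$$\phi_t:=\|\Pi_t a^{\otimes d}\|^2,\qquad \eta:=(4L)^{-6}.$$
Note that $\Pi_{t+1}$ is already determined by $y=(y_1,\dots,y_t)$.

Suppose that the input is $W+S$ for a fixed tensor $S$. Given the earlier answers, $y_i$ is Gaussian with mean $\langle v_i,S\rangle$ and variance one. So $y$ has density
$$\Lambda_S(y)=\exp\Big(\sum_{i\le t}y_i\langle v_i,S\rangle-\tfrac12\|\Pi_tS\|^2\Big)$$
with respect to the standard Gaussian measure $\gamma$ on $\mathbb R^t$. In particular,
$$\int\Lambda_S\Lambda_{S'}\,e^{-\langle\Pi_tS,\Pi_tS'\rangle}\,d\gamma=\int\Lambda_{S+S'}\,d\gamma=1.\tag{3}$$

We also use side information, which the algorithm does not see. For $\tau\ge0$ let
$$u=(u_1,\dots,u_d),\qquad u_i=\sqrt{\tau n}\,a+g_i,$$
where the $g_i$ are fresh independent standard Gaussian vectors.

Let $\mathcal A$ be an event determined by $(a,y)$, of probability $p>0$. Draw $(a,u,y)$ conditionally on $\mathcal A$. Then draw an independent copy $a'$ of $a$ from its conditional law given $(u,y)$ and $\mathcal A$. Write $\mathrm E_{\mathcal A}$ for expectation in this experiment and $\|\cdot\|_d$ for the associated $L^d$ norm. Define
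$$R:=a\cdot a',\qquad G:=\langle\Pi_ta^{\otimes d},\Pi_t(a')^{\otimes d}\rangle.$$

The first lemma shows that $a$ and $a'$ are nearly orthogonal as long as only a small part of the spike has been measured.

**Lemma 2.** *If $\phi_t\le\eta$ on $\mathcal A$, then*
$$\|R^2\|_d\le16d^2\tau^2+\frac{32\,(d+\log(2/p))}{n}.$$

*Proof.* We first bound $G$ in terms of $R$. Given $(u,y)$, the projector $\Pi_t$ is fixed, and $a^{\otimes d}$ and $(a')^{\otimes d}$ are independent with a common second moment matrix $\Sigma$. The conditional means of $G^2$ and $R^{2d}$ are $\|\Pi_t\Sigma\Pi_t\|_F^2$ and $\|\Sigma\|_F^2$. Hence
$$\mathrm E_{\mathcal A}G^2\le \mathrm E_{\mathcal A}R^{2d}.\tag{4}$$
Both $(a,y)$ and $(a',y)$ lie in $\mathcal A$, so $|G|\le\eta$. Thus $\mathrm E_{\mathcal A}|G|^d\le\eta^{d-2}\mathrm E_{\mathcal A}R^{2d}$. As $d\ge3$,
$$\|G\|_d\le\eta^{1/3}\|R^2\|_d=\frac{\|R^2\|_d}{16L^2}.\tag{5}$$

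Next we bound $R$ in terms of $G$. Let $\pi$ be the law of $(a,a',u)$ when there are no measurements and no conditioning. Put
$$\omega(a,y):=p^{-1}\mathbf 1_{\mathcal A}(a,y)\,\Lambda_{\theta a^{\otimes d}}(y),\qquad Z(u,y):=\int\omega(a,y)\,\pi(da\,|\,u).$$
In our experiment, $(u,y)$ has density $Z$ and $(a,a',u,y)$ has density $\omega(a,y)\omega(a',y)/Z$ on $\{Z>0\}$, both relative to $\pi\otimes\gamma$. So $\mathrm E_{\mathcal A}[1/Z]\le1$. Moreover, (3) gives, for every function $F(a,a')\ge0$,
$$\mathrm E_{\mathcal A}\big[Ze^{-\theta^2G}F\big]\le p^{-2}\,\mathrm E_\pi F.\tag{6}$$

Under $\pi$, the variable $nR$ is a sum of $n$ independent signs with a common mean $\bar R$. The conditional mean of $\sqrt n\,a_1$ given $u$ is $\tanh\zeta$, where $\zeta=\sqrt\tau\sum_i(u_i)_1$. Therefore
$$0\le\bar R=\mathrm E\tanh^2\zeta\le\min(1,\,d\tau+d^2\tau^2)\le2d\tau.$$
Hoeffding's lemma gives $\mathrm E_\pi e^{s\sqrt n(R-\bar R)}\le e^{s^2/2}$ for all real $s$. Averaging over a centered Gaussian $s$ of variance $1/2$ yields $\mathrm E_\pi F\le\sqrt2$ for $F=e^{n(R-\bar R)^2/4}$.

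Now let
$$\xi:=\tfrac n8(R-\bar R)^2-\tfrac12\theta^2G.$$
Then $e^\xi=(Ze^{-\theta^2G}F)^{1/2}Z^{-1/2}$. By (6) and Cauchy–Schwarz, $\mathrm E_{\mathcal A}e^\xi\le2/p$. So $\xi$ exceeds $\log(2/p)+s$ with probability at most $e^{-s}$, and hence $\|\xi_+\|_d\le\log(2/p)+d$. Finally,
$$R^2\le2\bar R^2+2(R-\bar R)^2\le8d^2\tau^2+\frac{16\,\xi_+}{n}+8L^2|G|.$$
Take $L^d$ norms. By (5), the last term contributes at most $\frac12\|R^2\|_d$, which we move to the left side. ∎

The second lemma shows that the measured part of the spike stays small. Its proof compares a conditional mean with an explicit estimator built from Gaussian side information. For vectors, this device appears in the proof by El Alaoui and Montanari (2022) of a decomposition theorem of Eldan (2020). We apply it to tensor powers.

**Lemma 3.** *For a suitable $b=b(d)\ge8$, if $2\le L\le n^{1/b}$ and $N\le n^d/L^b$, then $\mathrm{Prob}(\phi_N>\eta)\le2Ne^{d-\sqrt n}$.*

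*Proof.* Set $\alpha_d:=\eta$ and, for $j=d,\dots,1$,
$$\tau_j:=\frac{\alpha_j}{10d},\qquad\alpha_{j-1}:=\frac{\alpha_j\tau_j^d}{2^{d+1}}.$$
Both sequences increase with $j$ and lie in $(0,1)$. Each term is a constant times a power of $L$. Since $L\ge2$, we can choose $b\ge8$ so that $\alpha_0\ge L^{-b}$ and $\tau_1\ge L^{-b/4}$. Then $N/n^d\le\alpha_0$ and $\tau_1^2\ge n^{-1/2}$.

As $\phi_0=0$, it suffices to show that each event
$$\mathcal A=\{\phi_t\le\eta<\phi_{t+1}\},\qquad0\le t<N,$$
has probability $p\le2e^{d-\sqrt n}$. Suppose that one of them does not. It is determined by $(a,y_1,\dots,y_t)$, so Lemma 2 applies. For every $\tau\ge\tau_1$ we get
$$\mathrm E_{\mathcal A}|R|\le(16d^2\tau^2+32\tau^2)^{1/2}\le5d\tau.\tag{7}$$

For $I\subset\{1,\dots,d\}$ define
$$\psi_I:=\mathrm E_{\mathcal A}\,\mathrm{tr}\big[\Pi_{t+1}(A_1\otimes\cdots\otimes A_d)\big],\qquad A_i=\begin{cases}aa^T,&i\in I,\\ \mathrm{Id}/n,&i\notin I.\end{cases}$$
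These numbers do not depend on $\tau$. We prove $\psi_I\le\alpha_{|I|}$ by induction on $|I|$. To start, $\psi_\emptyset=(t+1)/n^d\le\alpha_0$.

Let $|I|=j\ge1$ and take $\tau=\tau_j$. Let $B$ be $n^{j-d}$ times the partial trace of $\Pi_{t+1}$ over the factors outside $I$. Then $B$ is a function of $y$ and $0\preceq B\preceq\mathrm{Id}$. Writing $\|S\|_B^2=\langle S,BS\rangle$, we have $\psi_I=\mathrm E_{\mathcal A}\|a^{\otimes j}\|_B^2$.

Consider two estimators of $a^{\otimes j}$:
$$H:=\mathrm E_{\mathcal A}[a^{\otimes j}\,|\,u,y],\qquad U:=\bigotimes_{i\in I}\frac{u_i}{\sqrt{\tau n}}.$$
The conditional mean $H$ minimizes the conditional quadratic loss, so
$$\psi_I=\mathrm E_{\mathcal A}\|H\|_B^2+\mathrm E_{\mathcal A}\|a^{\otimes j}-H\|_B^2\le\mathrm E_{\mathcal A}\|H\|^2+\mathrm E_{\mathcal A}\|a^{\otimes j}-U\|_B^2.$$
The first term on the right equals $\mathrm E_{\mathcal A}R^j$. By (7) it is at most $5d\tau_j=\alpha_j/2$.

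For the second term, observe that the $g_i$ remain independent of $(a,y)$ after conditioning on $\mathcal A$. Given $(a,y)$, the tensor $U$ therefore has mean $a^{\otimes j}$ and second moment matrix $(aa^T+\tau^{-1}\mathrm{Id}/n)^{\otimes j}$. Expanding this product,
$$\mathrm E_{\mathcal A}\|a^{\otimes j}-U\|_B^2=\sum_{J\subsetneq I}\tau^{-|I\setminus J|}\psi_J\le2^d\tau_j^{-d}\alpha_{j-1}=\alpha_j/2.$$
This completes the induction.

For $I=\{1,\dots,d\}$ we obtain $\mathrm E_{\mathcal A}\phi_{t+1}\le\eta$. This contradicts $\phi_{t+1}>\eta$ on $\mathcal A$. ∎

*Proof of Theorem 1.* Take $t=N$, $\tau=0$ and $\mathcal A=\{\phi_N\le\eta\}$. By Lemma 3, $p\ge1-n^{-d}$ for large $n$. Lemma 2 and (4) give
$$\|R^2\|_d\le C/n,\qquad\mathrm E_{\mathcal A}|G|\le Cn^{-d/2}.$$

(a) Since $\tau=0$, the function $Z$ is the density, relative to $\gamma$, of the law of $y$ given $\mathcal A$. Apply Jensen's inequality to (6) with $F=1$. The relative entropy of this law with respect to $\gamma$ is
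$$\mathrm E_{\mathcal A}\log Z\le\theta^2\,\mathrm E_{\mathcal A}G+2\log(1/p)\le CL^2n^{1-d/2}.$$
On input $W$ the answers have law $\gamma$. Pinsker's inequality now gives the claim, because removing the conditioning costs at most $1-p$.

(b) By Cauchy–Schwarz for the Frobenius product,
$$\mathrm E_{\mathcal A}\|Pa\|^2=\mathrm E_{\mathcal A}\,\mathrm{tr}\big(P\,\mathrm E_{\mathcal A}[aa^T|\,y]\big)\le\sqrt k\,(\mathrm E_{\mathcal A}R^2)^{1/2}\le C\sqrt{k/n}.$$
Again the conditioning costs at most $1-p$. ∎

### 2.3 Consequences for detection and optimization

**Theorem 4.** *Let $d\ge3$. There are $\kappa\in(0,1/2)$, $b'$ and $n_0$, depending only on $d$, such that the following holds for $n\ge n_0$ and $n^{-1/b'}\le\delta<\kappa$. Consider these tasks for forms $h$ of degree $d$.*

*(a) Detection: distinguish $\sigma_1(h)\le\delta$ from $\sigma_{\lfloor\kappa n\rfloor}(h)\ge\kappa$.*

*(b) Recovery: given that $\sigma_1(h)\le\delta$, find $\ell\in\mathbb R^{n\times\lfloor\kappa n\rfloor}$ with $\inf_f\|h-f(\ell^T\cdot)\|_\infty\le\frac14\|h\|_\infty$.*

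*(c) Minimization: given that $\sigma_1(h)\le\delta$ and $\min_\Omega h\le-\frac12\|h\|_\infty$, find a number $\rho$ with $\min_\Omega h\le\rho\le\delta\min_\Omega h$.*

*An algorithm that solves one of these tasks with probability at least $2/3$ on every admissible input needs more than $\delta^{b'}n^d$ measurements in the worst case. If it uses evaluations, it needs more than $\delta^{b'}n^{d-1}$ of them.*

*Proof.* Put $L_1=6\sqrt d/\delta$, $L_2=2L_1/\delta$ and $\theta_i=L_i\sqrt n$. Choose $b'$ so that $L_2^b\le\delta^{-b'}$ for all $\delta\le1/2$. Then Theorem 1 applies, for both $L_1$ and $L_2$, to any algorithm with at most $\delta^{b'}n^d$ measurements. Define
$$h_0(x)=-\langle W,x^{\otimes d}\rangle,\qquad h_i(x)=h_0(x)-\theta_i(a\cdot x)^d\quad(i=1,2).$$
The outputs of such an algorithm on $h_0,h_1,h_2$ have laws within $o(1)$ of one another.

We will use the following observation. If $x\in\mathcal E_n$ and $\ell^Tx=0$, then $f(\ell^T\cdot)$ takes the same value at $x$ and at $0$. So for every form $h$ and every $f$,
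$$\|h-f(\ell^T\cdot)\|_\infty\ge|h(x)|/2.\tag{8}$$

*The forms $h_1,h_2$ are nearly sparse.* For unit vectors $x,x'$,
$$\mathrm E(h_0(x)-h_0(x'))^2=2-2(x\cdot x')^d\le d\|x-x'\|^2.$$
The Sudakov–Fernique inequality gives $\mathrm E\max_{\mathbb S^{n-1}}(\pm h_0)\le\sqrt{dn}$. By Gaussian concentration,
$$\mathrm{Prob}\big(\|h_0\|_\infty\le2\sqrt{dn}\big)\ge1-2e^{-dn/2}.\tag{9}$$
On this event $\|h_0\|_\infty\le\delta\theta_i/3\le\theta_i/6$. Hence, for $i=1,2$,
$$\tfrac56\theta_i\le-\min_\Omega h_i\le\|h_i\|_\infty\le\tfrac76\theta_i,\qquad\sigma_1(h_i)\le\delta.\tag{10}$$

*The form $h_0$ is far from sparse.* Let $\bar W$ be the symmetrization of $W$. It is a standard Gaussian vector in a space of dimension at least $n^d/d!$. So $\|\bar W\|^2\ge n^d/(2\,d!)$ with probability $1-o(1)$.

Also with probability $1-o(1)$, every $n\times n^{d-1}$ unfolding of $W$ has operator norm at most $2n^{(d-1)/2}$. By averaging, the same holds for $\bar W$.

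Assume these two events and the one in (9), and let $\kappa\le1/(16\,d\cdot d!)$. Let $P$ be any orthogonal projector of rank at most $\kappa n$, and put $Q=\mathrm{Id}-P$. Then
$$\|Q^{\otimes d}\bar W\|^2\ge\|\bar W\|^2-d\,\|(P\otimes\mathrm{Id}^{\otimes(d-1)})\bar W\|^2\ge\frac{n^d}{2\,d!}-4d\kappa n^d\ge\frac{n^d}{4\,d!}.$$
So one of the $n^{d-1}$ columns of an unfolding of $Q^{\otimes d}\bar W$ has norm at least $\sqrt{n/(4\,d!)}$.

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach 1938). Thus $|h_0(Qx)|\ge\sqrt{n/(4\,d!)}$ for some unit vector $x$. By (8) and (9),
$$\sigma_{\lfloor\kappa n\rfloor}(h_0)\ge\frac1{8\sqrt{d\cdot d!}}\ge\kappa.$$

*Tasks (a) and (c).* An algorithm for (a) would distinguish $h_0$ from $h_1$ with advantage $1/3-o(1)$, which is impossible. For (c), by (10) a correct answer satisfies $\rho\ge-\frac76\theta_1$ on $h_1$, and $\rho\le-\frac56\delta\theta_2=-\frac53\theta_1$ on $h_2$. So an algorithm for (c) would distinguish $h_1$ from $h_2$.

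*Task (b).* Run the algorithm on $h_1$, and let $P$ project onto the column space of its output $\ell$. Theorem 1(b) gives $\mathrm E\|Pa\|^2\le C\sqrt\kappa$. After decreasing $\kappa$, we have $\|Pa\|^2\le1/(10d)$ with probability at least $0.9$.

In that case $x=a-Pa$ satisfies $\ell^Tx=0$ and $(a\cdot x)^d\ge0.9$. On the event in (9),
$$|h_1(x)|\ge(0.9-\tfrac16)\theta_1>\tfrac12\|h_1\|_\infty.$$
By (8), the algorithm fails with probability at least $0.9-o(1)$. ∎

For fixed $\delta$ the order $n^{d-1}$ is optimal. Indeed, $\binom{n+d-1}{d-1}$ evaluations at suitable points determine $\nabla h$ by interpolation, and hence $h$. We do not claim that the dependence on $\delta$ is sharp.

Part (c) also covers the search for a point $x\in\Omega$ with $h(x)\le\delta\min_\Omega h$, since one more measurement returns $\rho=h(x)$.

The assumption $d\ge3$ is necessary. For quadratic forms, the Lanczos method with a random start solves (c) with $O(\log n)$ evaluations (Kuczyński and Woźniakowski 1992).

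## 3. Approximate sparsity measured by eigenvalues

Let $\mu$ be the uniform distribution on $\mathcal E_n$, and let $h$ have degree at most $d$. Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of
$$M:=\mathrm E_\mu[\nabla h\,\nabla h^T].$$
Fix $1\le m<n$, and let the columns of $\ell$ be $m$ leading orthonormal eigenvectors. Lasserre (2022) replaces $h$ in $\mathbf P$ by $\hat h:=\mathrm E_\mu[h\,|\,\ell^Tx]$.

We use two facts about polynomials $g$ of degree at most $d-1$:
$$\|g\|_\infty\le\sqrt D\,\|g\|_{L^2(\mu)},\qquad\|g\|_{L^4(\mu)}\le\beta\,\|g\|_{L^1(\mu)}.\tag{11}$$
Here $D=\binom{n+d+1}{d-1}\le Cn^{d-1}$, and $\beta$ depends only on $d$. The second inequality holds on every convex body (Bourgain 1991). For the first, note that $\mu$ is a projection of the uniform measure on $\mathbb S^{n+1}$. On that sphere, the polynomials of degree at most $d-1$ form a rotation-invariant space of dimension at most $D$. The diagonal of its reproducing kernel is constant and equal to that dimension.

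Let $\mathcal K$ be the reproducing kernel of the polynomials of degree at most $d-1$ in $L^2(\mu)$. By (11), $\|\mathcal K(x,\cdot)\|_{L^2(\mu)}\le\sqrt D$ for $x\in\mathcal E_n$. For $X\sim\mu$ define
$$Y_{x,z}:=(z\cdot\nabla h(X))\int_0^1\mathcal K(x+sz,X)\,ds.$$
Then $\mathrm EY_{x,z}=h(x+z)-h(x)$. If $x$ and $x+z$ lie in $\mathcal E_n$, then Cauchy–Schwarz and (11) give
$$|h(x+z)-h(x)|^2\le D\,z^TMz,\qquad\mathrm EY_{x,z}^2\le\beta^4D\,z^TMz.\tag{12}$$

### 3.1 The error of the conditional expectation

**Proposition 5.** *Every $h$ of degree at most $d$ satisfies*
$$|\min_\Omega h-\min_\Omega\hat h|\le\|h-\hat h\|_\infty\le2\sqrt{D\lambda_{m+1}}\le Cn^{(d-1)/2}\sqrt{\lambda_{m+1}}.$$
*For all $1\le m<n$, some $h$ of degree $d$ satisfies*
$$\min_\Omega\hat h-\min_\Omega h\ge c\,n^{(d-1)/2}\sqrt{\lambda_{m+1}+\dots+\lambda_n}>0.$$

*Proof.* The value $\hat h(x)$ is an average of values $h(x+z)$ with $x+z\in\mathcal E_n$, $\ell^Tz=0$ and $\|z\|\le2$. So the upper bound follows from (12).

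For the lower bound take $h=d(x_1^2+\dots+x_m^2)-x_{m+1}^d$. The matrix $M$ is diagonal, and its leading eigenvectors are the first $m$ coordinate vectors. Its only other nonzero eigenvalue is $d^2\,\mathrm E_\mu x_{m+1}^{2d-2}\le Cn^{1-d}$. We have $\min_\Omega h=-1$, whereas $\hat h\ge-\mathrm E_\mu[x_{m+1}^2\,|\,\ell^Tx]\ge-1/3$. ∎

### 3.2 The best error achievable with $q$ evaluations

Fix $\varepsilon>0$, and consider all $h$ of degree at most $d$ with
$$\lambda_{m+1}+\dots+\lambda_n\le\varepsilon^2.\tag{13}$$
Let $e(q)$ be the infimum of the numbers $e$ for which some algorithm with $q$ evaluations estimates $\min_\Omega h$ within $e$, with probability at least $2/3$, for every such $h$. The algorithm is not given $M$.

**Theorem 6.** *Let $d\ge3$, $1\le m<n$ and $q\ge1$. There are $c,C>0$, depending only on $d$, such that:*

*(a) if $q\le cm^{d-1}$, then $e(q)=\infty$;*

*(b) if $q\le cn^{d-1}$, then $e(q)\ge c\,\varepsilon\sqrt{n^{d-1}/q}$;*

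*(c) if $q\ge Cm^{d-1}$, then $e(q)\le C\,\varepsilon\sqrt{n^{d-1}/q}$.*

*Proof of (a) and (b).* Put $L=6\sqrt d$. Choose $k_0=k_0(d)$ so that in every dimension $k\ge k_0$, Theorem 1(a) applies and gives a distance at most $1/20$, and the event in (9) has probability at least $0.99$. Let
$$k:=\max\big(k_0,\lceil(L^bq)^{1/(d-1)}\rceil\big).$$
Then $k^{d-1}\le Cq$. For small enough $c$, we have $k\le m$ in case (a) and $k\le n$ in case (b).

Write $\bar x=(x_1,\dots,x_k)$, and for $s>0$ let
$$h(x)=-s\,\langle T,\bar x^{\otimes d}\rangle.$$
Here $T$ is either $W$ or the tensor (2), both in dimension $k$. The $q$ evaluations amount to $qk\le k^d/L^b$ measurements of $T$.

By (9), with probability at least $0.99$ we have $\min_\Omega h\ge-2s\sqrt{dk}$ in the first case, and $\min_\Omega h\le-4s\sqrt{dk}$ in the second. Suppose that (13) also holds with probability at least $0.99$ in both cases. An algorithm with error below $s\sqrt{dk}$ would then identify each case with probability at least $2/3-0.02$. This contradicts Theorem 1(a), so $e(q)\ge s\sqrt{dk}$.

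In case (a), $M$ has rank at most $m$. So (13) holds for every $s$, and $e(q)=\infty$.

In case (b), averaging over $T$ gives $\mathrm E\|\nabla h(x)\|^2\le d^2(1+L^2)s^2k\|\bar x\|^{2d-2}$. Moreover,
$$\mathrm E_\mu\|\bar x\|^{2d-2}=\prod_{i=0}^{d-2}\frac{k+2i}{n+2+2i}\le C(k/n)^{d-1}.$$
Hence $\mathrm E\,\mathrm{tr}M\le Cs^2k^dn^{1-d}$. By Markov's inequality we may take $s=c\,\varepsilon\,n^{(d-1)/2}k^{-d/2}$. Then $e(q)\ge c\,\varepsilon\,(n/k)^{(d-1)/2}$, and (b) follows from $k^{d-1}\le Cq$. ∎

*Proof of (c).* We construct a uniform approximation of $h$ from three batches of at most $r=\lfloor q/3\rfloor$ evaluations. Step 1 is in the spirit of Koltchinskii and Mendelson (2015). Step 3 uses the median of means with a Vapnik–Chervonenkis (VC) argument, as in Depersin (2020).

*Step 1: estimating $M$.* Draw $X_1,\dots,X_r$ independently from $\mu$, and let
$$\hat M=\frac1r\sum_i\nabla h(X_i)\nabla h(X_i)^T.$$
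Denote its eigenvalues by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, with $\hat\lambda_i=0$ for $i>n$. By Ky Fan's principle, $\sum_{i>m}\hat\lambda_i\le\mathrm{tr}((\mathrm{Id}-\ell\ell^T)\hat M)$. The right side has mean at most $\varepsilon^2$. So with probability at least $0.9$,
$$\sum_{i>m}\hat\lambda_i\le10\,\varepsilon^2.\tag{14}$$

Let $K=3200\beta^2$ and $M'=M+(K\varepsilon^2/r)\,\mathrm{Id}$. We may assume $r\ge Km$, so that $\mathrm{tr}(MM'^{-1})\le m+r/K\le2r/K$. Symmetrization and the contraction principle give
$$\mathrm E\sup_{z^TM'z\le1}\Big(\mathrm E_\mu|z\cdot\nabla h|-\frac1r\sum_i|z\cdot\nabla h(X_i)|\Big)\le2\sqrt{\frac{\mathrm{tr}(MM'^{-1})}r}\le\frac1{20\beta}.$$
The supremum is nonnegative, so it is at most $1/(2\beta)$ with probability at least $0.9$. By (11), we then have for all $z$
$$\beta^{-1}\sqrt{z^TMz}\le\sqrt{z^T\hat Mz}+(2\beta)^{-1}\sqrt{z^TM'z}.$$
It follows that
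$$z^TMz\le C\big(z^T\hat Mz+\varepsilon^2\|z\|^2/r\big)\qquad\text{for all }z.\tag{15}$$

*Step 2: interpolating on the leading subspace.* Let $A=A(d)$ be a large integer, fixed in Step 3. Put $k_j=2^{j+1}m$, and let $J$ be the largest index with $Ak_J\le r$. The hypothesis on $q$ ensures $J\ge0$. Let $V_j$ be spanned by the first $\min(k_j,n)$ eigenvectors of $\hat M$.

We determine $h$ exactly on $V_0$ by interpolation. This takes at most $\binom{2m+d-1}{d-1}\le r$ evaluations.

For $x\in\mathcal E_n$, let $x^{(j)}$ be its projection onto $V_j$ for $j\le J$, and let $x^{(J+1)}=x$. Put $z_j=x^{(j)}-x^{(j-1)}$. Since $h(x^{(0)})$ is known, it remains to estimate the increments $h(x^{(j)})-h(x^{(j-1)})$.

*Step 3: estimating the increments.* Evaluate $\nabla h$ at $r$ fresh points drawn from $\mu$. For each $1\le j\le J$, form $Ak_j$ disjoint blocks of $r_j=\lfloor r/(Ak_j)\rfloor$ of these points. For $x,x+z\in V_j\cap\mathcal E_n$, estimate $h(x+z)-h(x)$ by the median of the block averages of $Y_{x,z}$.

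Call a block *bad* for $(x,z)$ if the squared error of its average exceeds $8\beta^4D\,z^TMz/r_j$. By (12), this has probability at most $1/8$.

For a given block, being bad is one polynomial inequality of degree at most $2d$ in the at most $2k_j$ coordinates of $(x,z)$. A family of events defined in this way has VC dimension at most $Ck_j$ (Goldberg and Jerrum 1995).

For $A$ large, the VC inequality therefore shows that, with probability at least $1-e^{-cAk_j}$, fewer than half of the blocks are bad, simultaneously for all $(x,z)$. Choose $A$ so that these failure probabilities also sum to at most $0.1$.

On the resulting event, for every $x\in\mathcal E_n$ the $j$-th increment is estimated within
$$C\sqrt{Dk_j\,z_j^TMz_j/r}.\tag{16}$$
We estimate the last increment, $j=J+1$, by zero. By (12) and $k_{J+1}>r/A$, the bound (16) holds for it too.

*Step 4: summing the errors.* Let $\tilde h(x)$ be $h(x^{(0)})$ plus the estimated increments. We have $\sum_j\|z_j\|^2\le1$ and $z_j\perp V_{j-1}$. So (15), (16) and Cauchy–Schwarz give
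$$|\tilde h(x)-h(x)|^2\le\frac{CD}r\sum_{j=1}^{J+1}k_j\Big(\hat\lambda_{k_{j-1}}+\frac{\varepsilon^2}r\Big).$$
Here $\sum_jk_j\le4r$. Also,
$$k_j\hat\lambda_{k_{j-1}}\le4\sum_{k_{j-1}/2<i\le k_{j-1}}\hat\lambda_i,$$
and these ranges of $i$ are disjoint and lie above $m$. By (14), we conclude that $\sup_{\mathcal E_n}|\tilde h-h|\le C\varepsilon\sqrt{D/r}$ with probability at least $0.7$. The algorithm returns $\inf_\Omega\tilde h$. ∎

Theorem 6 has a simple reading in terms of linear forms. Under (13) and for $m+q<n$, we have $\lambda_{m+q+1}\le\varepsilon^2/q$. By Proposition 5, Lasserre's approximation with $q$ additional linear forms then has error at most $C\varepsilon\sqrt{n^{d-1}/q}$. In the range of Theorem 6(b), no algorithm with $q$ evaluations improves on this guarantee by more than a constant factor.
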